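# SPOT: Certified Route Planning without Reading the Map

Claude

*Autonomous unpublished manuscript*

*Spot checks, the cross-section law, and why a sweep fails*

## Abstract

A planner that certifies LB ≤ OPT ≤ UB must rule out a cheap route through every region it has not seen lately. *How much of the map does it have to look at?* For certificates assembled from per-edge intervals, such as CERT's, the answer on a grid is a constant fraction. We show that a sound certificate needs only about as many edges as one cross-section contains. On the grid $\{0,\dots,n\}^d$, with arbitrary directed costs in a fixed positive range, a randomized planner finds a route and certifies it within a factor $1+o(1)$ using $n^{d-1+o(1)}$ observations and operations. Under drift $\rho$ it sustains the certificate at average sensing rate $\rho\,n^{d-1+o(1)}$. The exponent is optimal. In contrast, a sweep that takes one noisy look at every edge leaves a gap of $\Omega(n)$, however its data are processed.

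## 1 Introduction

Attri's CERT planner [3] keeps an interval for every edge cost, widens it with age, and reports the optimistic shortest-path cost as LB. Any neglected region eventually looks cheap and drags LB down. Remark A.8 of [3] concludes that sensing must keep pace over the whole graph, and attributes this burden to soundness itself.

We ask whether it does come from soundness: *can a certificate of near-optimality be valid when almost every edge has never been observed?* The obvious attempt is to sample edges and optimize over the sample. This overfits, because among exponentially many routes some will thread the sampled edges that happen to be cheap. Restricting attention to straight routes stops the overfitting but loses the optimum, which may bend at every scale.

The answer is nevertheless yes. On an $n\times n$ map, finding and certifying a route takes only $n^{o(1)}$ times as many observations as there are edges on a route across the map. The costs need not be smooth or random, and the optimal route may turn back on itself.

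**Contributions.**

1. A planner, SPOT, that certifies a $(1+o(1))$-optimal route from $n^{d-1+o(1)}$ observations, allowing noise and drift (Theorem S1).
2. A matching $\Omega(n^{d-1})$ bound for all planners, and an $\Omega(n^d)$ bound for per-edge certificates (Theorem S2).
3. A sharp noise floor. With at most $m$ looks per edge at noise level $\sigma$, every valid certificate has worst-case gap $\Omega(n\min\{1,\sigma/\sqrt m\})$ (Theorem S3).

## 2 Problem Setting and Assumptions

Fix $d\ge2$. The graph has vertex set $\{0,\dots,n\}^d$ and both orientations of every nearest-neighbour edge. The start is $s$ and the goal is $g$. The planner may observe any edge, and we count observations.

- **B1 (bounded contrast).** $c_e(t)\in[\beta,1]$ for a known constant $\beta\in(0,1)$.
- **B2 (bounded drift).** $|c_e(t)-c_e(t')|\le\rho|t-t'|$ for a known $\rho$. The trajectory is otherwise arbitrary, but does not depend on the planner's random choices.
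- **B3 (noise).** An observation returns $c_e(t)$ plus independent, centred, $\sigma$-sub-Gaussian noise, with $\sigma\ge0$ known.

Write $H=\lceil\log_2\log_2 n\rceil$.

## 3 The SPOT Planner

**Tables at every scale.** For each scale, a table holds upper bounds on the distances between nearby points of a coarse lattice. An entry is built by chaining $k\approx(\log n)^{1/10}$ entries of the scale below. Tables are evaluated only where they are needed.

**Spot checks.** A nearly straight chain spreads over $\Omega(k)$ boxes, so a sparse random set of boxes estimates its cost. The same set serves every direction. A box therefore consults $k^{d-1+o(1)}$ smaller boxes instead of $k^d$.

**Passes.** Straightening and sampling cause a small error at each scale, and these errors cannot be allowed to add up. SPOT groups the scales into stages and improves its tables in passes. Within a stage, pass $r$ may consult earlier passes everywhere nearby, but consults pass $r$ only at spot checks. This is cheap if there are far fewer passes than stages. An online learner at each entry makes that possible: an improvement crosses a stage with a delay of only $O(H^{-3})$ of a pass.

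**Smoothing with a margin.** The learners need neighbouring entries to improve by similar amounts. Each entry is therefore capped by its neighbours' estimates plus the cost of a detour. A margin in this cap makes the winner's curse negligible.

## 4 Theory

Appendix A contains the precise statements and all proofs.

**S1 (a cross-section suffices).** With probability at least $1-1/n$, SPOT returns a route $P$ and a certificate with
$$\mathrm{LB}\le\mathrm{OPT}\le c(P)\le\mathrm{UB}\le(1+O(1/H))\,\mathrm{LB}.$$
It uses $n^{d-1+O(\log H/H)}$ observations and arithmetic operations in expectation. Under drift, $\rho$ times that many per unit time sustain the certificate.

**S2 (a cross-section is necessary).** A gap below $(1-\beta)n/4$ requires sensing rate $\Omega(\rho n^{d-1})$ from any planner. It requires rate $\Omega(\rho n^d)$ from a planner whose LB is a shortest path under per-edge lower bounds.

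**S3 (a sweep fails).** Under Gaussian noise, a bounded number of looks per edge forces a gap of $\Omega(n)$. This holds even if only OPT is to be bracketed and no route is requested. In the plane, then, $n^{1+o(1)}$ well-placed looks achieve what $\Theta(n^2)$ evenly spread looks cannot.

## 5 Related work

**Sensing to resolve a path.** CERT [3] and lazy search [5] build certificates from per-edge bounds, the class covered by the second part of S2. Combinatorial pure exploration [4] gives instance-dependent bounds for identifying the exactly optimal path. Karntikoon et al. [7] estimate distances from polylogarithmically many probes when costs are random with known distributions. Our costs are arbitrary.

**Approximating alignments.** The closest algorithms concern edit distance, which is a shortest *monotone* path problem on a planar grid whose costs come from two strings.

- Andoni, Krauthgamer and Onak [1] sample a hierarchy of columns and obtain a polylogarithmic approximation.
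- Mao and Rubinstein [8] reach a factor $1+\varepsilon$ in time $n^2/2^{\log^{\Omega(1)}n}$. We use their observation that a path is nearly straight at most scales (Lemma A.4), a relative of Jones's theorem [6].
- A preprint of OpenAI [9] gives a $(1+\varepsilon)$-approximation of unit-cost edit distance in time $n^{1+o(1)}$. We compare only with its stated theorem. Its proof may share ingredients with ours, and we claim no priority for the general plan of refining tables over passes by online learning.

In our setting every edge has its own cost, and routes have no column order along which to sample.

| result | costs | routes | observations or time |
|---|---|---|---|
| per-edge certificates [3, 5] | arbitrary | unrestricted | $\Theta(n^d)$ |
| Mao–Rubinstein [8] | from two strings | monotone, planar | $n^2/2^{\log^{\Omega(1)}n}$ |
| OpenAI [9] | from two strings | monotone, planar | $n^{1+o(1)}$ |
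| SPOT | arbitrary in $[\beta,1]$ | unrestricted | $n^{d-1+o(1)}$, optimal exponent |

**Learning tools.** Lemma A.1 is a one-sided form of optimistic exponential weights [10, 12]. Lemma A.2 composes learners along a tree, in the manner of [13]. Saks and Seshadhri [11] earlier improved a sublinear estimator by recursive calls to weaker versions of itself.

**Noise floors.** Theorem T5 of [3] bounds the distance from LB to a plug-in estimate on layered graphs. S3 bounds the width of every valid interval on the grid. Detection of a single planted path was studied in [2]. Our construction nests planted paths by substitution, a device used for query lower bounds in [1].

## 6 Limitations and Conclusion

The results are asymptotic, and we report no experiments. SPOT's parameters take effect only at astronomically large $n$, and the optimal $n^{o(1)}$ factor remains open. Impassable obstacles violate B1 and are not covered. The drift bound concerns the average sensing rate, whereas [3] spaces observations evenly. We also assume a known noise scale instead of calibrating it conformally.

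Within this model, the need to keep the whole map fresh comes from certifying edge by edge. Soundness alone requires a sensing rate proportional to the map's cross-section, up to a subpolynomial factor.

## A Theory companion: spot checks and their limits

### A.1 Setting

Let $|\cdot|$ be the $\ell_1$ norm and $\operatorname{dist}$ the shortest-path cost. By B1,
$$\beta|x-y|\le\operatorname{dist}(x,y)\le|x-y|,$$
so a shortest path from $x$ to $y$ has at most $|x-y|/\beta$ edges. Until Theorem A.1, costs are static and observed exactly. In A.1–A.6, $n$ is sufficiently large and constants may depend on $d,\beta,\sigma$. Set
$$b=\lfloor H/10\rfloor,\quad k=2^b,\quad R=4^H,\quad N=R^3,\quad T=\lceil H^{-3}\log_2n\rceil,$$
$$\delta=H^{-11},\quad\omega=12\delta,\quad\eta=H^6,\quad p=H^{24}/k,\quad\tau=(2d+2)/R.$$
Thus $R=\Theta(\log^2n)$ and $k=\Theta((\log n)^{1/10})$.

**States.** Level $j\ge0$ has mesh $h_j=k^j$ and scale $\ell_j=Rk^j$. We use only levels with $\ell_j\le dn$, so there are $O(\log n/H)$ of them. Let $\Lambda_j$ be the set of vertices in $h_j\mathbb Z^d$.

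A *state* of level $j$ is a pair $u=(x,y)\in\Lambda_j^2$ with $|x-y|\le2\ell_j$. A *table* is a real function on states. Put
$$\|u-u'\|=\frac{|x-x'|+|y-y'|}{\ell_j},\qquad F_j(u)=\frac{\operatorname{dist}(x,y)}{\ell_j}.$$
The true table $F_j$ is 1-Lipschitz and takes values in $[0,2]$. Partition space into cubes of side $\ell_j$, called *boxes*. A state $u$ belongs to the box $Q(u)$ containing its first point.

**Chains.** Let $u=(x,y)$ be a state of level $j\ge1$. A *chain* for $u$ is a sequence $z=(z_0,\dots,z_k)$ whose consecutive pairs are states of level $j-1$, with $|z_0-x|,|z_k-y|\le dh_j$. For a table $f$ of level $j-1$, write
$$f[z]=\tau+\frac1k\sum_{i=1}^kf(z_{i-1},z_i).$$
The triangle inequality gives
$$F_{j-1}[z]\ge F_j(u)+2/R.\tag{1}$$

Call $u$ *regular* if $\frac\beta2\ell_j\le|x-y|\le\frac32\ell_j$. For regular $u$, let $Z_i$ be the set of points of $\Lambda_{j-1}$ within distance $\delta\ell_{j-1}$ of $x+\frac ik(y-x)$. For $i\in\{0,k\}$, use the smaller radius $dh_j\le\delta\ell_{j-1}/4$ instead.

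Each $Z_i$ has between 1 and $R^d$ points. Every element of $Z_0\times\dots\times Z_k$ is a chain, and we call these chains *straight*. The centres of the $Z_i$ lie on a line at spacing at least $\beta\ell_{j-1}/2$. Hence a straight chain has $O(1)$ pieces in any box of level $j-1$.

### A.2 Learning from one-sided surprises

A *stream* is a sequence of forecasts $M^r$ and outcomes $V^r\le M^r$, for passes $r=1,\dots,T$. Its *surprise* is $D^r=M^r-V^r$. For $\theta\in[0,1]$, its *score* is
$$\mathcal S_\theta=\sum_{r=1}^T\big((1-\theta)M^r+\theta V^r\big).$$
Given one stream per action, a rule that picks a distribution on the actions in each pass produces a mixed stream. The rule is *causal* if its choice in pass $r$ uses only forecasts through pass $r$ and outcomes through pass $r-1$.

**Lemma A.1 (one learner).** *Suppose there are $n_0$ actions, and in each pass their surprises lie in an interval of length $\omega$. If $\theta'=\theta e^{\eta\omega}\le1$, a causal rule achieves*
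$$\mathcal S_{\theta'}(\text{rule})\le\min_a\mathcal S_\theta(a)+\eta^{-1}\ln n_0.$$

*Proof.* Let $L_r(a)=\sum_{r'\le r}(M^{r'}(a)-\theta D^{r'}(a))$ and $\Phi_r=\ln\sum_ae^{-\eta L_r(a)}$. In pass $r$, give action $a$ probability proportional to $e^{-\eta(L_{r-1}(a)+M^r(a))}$. With expectations under this distribution,
$$\Phi_r-\Phi_{r-1}=\ln\mathbb Ee^{\eta\theta D^r}-\ln\mathbb Ee^{\eta M^r}.$$
The second logarithm is at least $\eta\,\mathbb EM^r$, by Jensen's inequality. For the first, let $x=\eta\theta D^r$ and $x_0=\min x\ge0$. Since $x-x_0\le\eta\omega$,
$$\ln\mathbb Ee^x\le x_0+\mathbb E(e^{x-x_0}-1)\le x_0+e^{\eta\omega}\,\mathbb E(x-x_0)\le e^{\eta\omega}\,\mathbb Ex.$$
Summing over passes gives $\Phi_T-\ln n_0\le-\eta\,\mathcal S_{\theta'}(\text{rule})$. Finally, $\Phi_T\ge-\eta\,\mathcal S_\theta(a)$ for every $a$. ∎

**Lemma A.2 (chain learner).** *For each $i=1,\dots,k$, let every pair in $Z_{i-1}\times Z_i$ carry a stream. Suppose that for each $i$ and each pass, these surprises lie in an interval of length $\omega$. Give a straight chain the average of its pieces' streams. If $\theta'=\theta e^{(b+1)\eta\omega}\le1$, a causal rule on straight chains achieves*
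$$\mathcal S_{\theta'}(\text{rule})\le\min_z\mathcal S_\theta(z)+\eta^{-1}(b+2)\,d\ln R.$$
*Its marginals on pieces can be computed in $R^{O(1)}$ operations.*

*Proof.* For $a=0,\dots,b$, we build one rule for each dyadic block of $2^a$ pieces and each choice of the block's two endpoints. For $a=0$ there is nothing to choose. For $a\ge1$, the actions are the possible midpoints. An action's stream is the average of the streams produced by the two corresponding half-block rules.

The half-block rules are causal, so each action's forecast is available in time. Its surprise is an average, over the pieces $i$ of the block, of convex combinations of the surprises of piece $i$. So the surprises of all actions lie in one interval of length $\omega$.

Apply Lemma A.1 with parameter $\theta e^{(a-1)\eta\omega}$. By induction, the block's score at parameter $\theta e^{a\eta\omega}$ exceeds the $\theta$-score of any fixed choice of interior points by at most $\eta^{-1}ad\ln R$. One more application chooses $(z_0,z_k)$ among at most $R^{2d}$ pairs. The marginals follow by propagating probabilities down the blocks. ∎

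### A.3 The tables

At levels $j$ divisible by $H$ we define tables
$$3\equiv U_j^0\ge U_j^1\ge\dots\ge U_j^T,$$
starting from $U_0^r=F_0$ for $r\ge1$. They are defined on the whole map. Appendix A.6 evaluates them lazily.

A *stage* leads from level $j_0$ to level $j_0+H$. For each level and pass it has a forecast $M_j^r$, a fallback $B_j^r$, and $N$ draws $X_{j,\nu}^r$. The outcome $V_j^r$ is the average of the draws. The stage starts afresh from
$$M_{j_0}^r=B_{j_0}^r=U_{j_0}^{r-1},\qquad X_{j_0,\nu}^r=U_{j_0}^r.$$
Put $\theta_j=\exp(-(j_0+H-j)(b+2)\eta\omega)$. For $j=j_0+1,\dots,j_0+H$, and within each level for $r=1,\dots,T$, perform the following steps.

**Step 1 (fallback).** Set $B_j^r(u)=\min\{3,\min_zB_{j-1}^r[z]\}$, minimizing over all chains for $u$.

**Step 2 (straight chains).** Each regular $u$ runs its own copy of Lemma A.2, with parameter $\theta_{j-1}$, on the streams $(M_{j-1},V_{j-1})$. Let $\mu_u(v)$ be the probability that a uniformly random piece of its pass-$r$ chain is $v$.

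For every $\nu\le N$ and every box $Q$ of level $j-1$, draw a mark $\chi_{\nu,Q}\sim\mathrm{Bernoulli}(p)$ and a uniform index $\iota(\nu,Q)\in\{1,\dots,N\}$. All these variables are fresh and independent. Set
$$\check A(u)=\tau+\sum_v\mu_u(v)M_{j-1}^r(v),$$
$$\hat A_\nu(u)=\tau+\sum_v\mu_u(v)\,\frac{\chi_{\nu,Q(v)}}p\,X^r_{j-1,\iota(\nu,Q(v))}(v).$$
For irregular $u$, set both equal to 3.

**Step 3 (smoothing).** For a table $f\ge0$, define
$$\operatorname{Env}f(u)=\min_{u'}\big(\min\{f(u'),B_j^r(u')\}+\|u-u'\|\big),$$
$$\Gamma_1f=\min\{f,\operatorname{Env}f+2\delta\},\qquad\Gamma_2f=\min\{B_j^r,\operatorname{Env}f+2\delta\}.$$
Both $\Gamma_o$ are monotone and concave in $f$. The table $\operatorname{Env}f$ is 1-Lipschitz, and
$$0\le\operatorname{Env}f\le\Gamma_of\le\operatorname{Env}f+2\delta\le4.\tag{2}$$
Only the $R^{O(1)}$ states with $\|u-u'\|\le3$ can attain the minimum.

**Step 4 (mixing).** For $o\in\{1,2\}$, put
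$$M_{(o)}=\Gamma_o\check A+\frac1R,\qquad V_{(o)}=\frac1N\sum_\nu\Gamma_o\hat A_\nu.$$
Each state runs Lemma A.1 on these two streams, with parameter $\theta_je^{-\eta\omega}$, and obtains weights $q_1,q_2$. Set
$$M_j^r=\sum_oq_oM_{(o)},\qquad X_{j,\nu}^r=\sum_oq_o\,\Gamma_o\hat A_\nu.$$
Then $V_j^r=\sum_oq_oV_{(o)}$.

The stage ends by setting $U_j^r=\min\{U_j^{r-1},V_j^r\}$ at $j=j_0+H$. The formulas defining the learners make sense whether or not the hypotheses of Lemmas A.1–A.2 hold. We verify those hypotheses next.

### A.4 Soundness

In step $(j,r)$, let $\mathbb E$ denote expectation over that step's marks and indices, given everything constructed earlier. Put $\bar A=\mathbb E\hat A_1$. For regular $u$,
$$\bar A(u)=\tau+\sum_v\mu_u(v)V_{j-1}^r(v).$$

Let $\mathcal G$ be the event that $|V_{(o)}-\mathbb E\Gamma_o\hat A_1|\le1/R$ for every step, state and option. By (2) and Hoeffding's inequality, each of these $n^{O(1)}$ conditions fails with probability at most $2e^{-N/(8R^2)}$. So $\mathcal G$ fails with probability $e^{-\Omega(\log^2n)}$.

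**Lemma A.3 (invariants).** *On $\mathcal G$, the following hold at all levels and passes of every stage.*

*(a) $F_j\le V_j^r\le M_j^r$ and $F_j\le B_j^r$.*

*(b) For $f\in\{M_j^r,V_j^r\}$, $\;|f(u)-f(u')|\le\|u-u'\|+2\delta$.*

*(c) For $j>j_0$, $\;V_{(o)}\le M_{(o)}$ and*
$$M_{(1)}\le\check A+1/R,\qquad V_{(1)}\le\bar A+1/R,\qquad M_{(2)}\le B_j^r+1/R.$$

*In particular $U_j^r\ge F_j$, and every learner satisfies the hypotheses of its lemma.*

*Proof.* We use induction on the level. The lower bound $F_j$ and the inequality in (b) hold for $F_0$ and for the constant 3, and both survive taking minima. So they pass from the tables $V$ to the tables $U$. This gives (a) and (b) at the bottom of each stage.

Now let $j>j_0$. By (2), each of $M_j^r$ and $V_j^r$ exceeds a 1-Lipschitz table by an amount in $[0,2\delta]$. This proves (b).

The induction hypothesis and (1) give
$$F_j+2/R\le\bar A\le\check A,\qquad F_j+2/R\le B_j^r.$$
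By concavity and monotonicity, $V_{(o)}\le\Gamma_o\bar A+1/R\le M_{(o)}$. This proves (c) and $V_j^r\le M_j^r$.

It remains to show that $V_{(o)}\ge F_j$. Fix $u$, and put $\xi=\hat A_1-\bar A$ and $f_0=F_j(u)+2/R\le3$. For regular $u'$, each box has $\mu_{u'}$-mass $O(1/k)$. So $\hat A_1(u')-\tau$ is a sum over boxes of independent terms in $[0,O(H^{-24})]$, with total mean at most 4. Its variance is therefore $O(H^{-24})$, and Bernstein's inequality gives
$$\mathbb P(|\xi(u')|>\delta)\le2e^{-\Omega(H^2)}.$$
For irregular $u'$, $\xi(u')=0$.

Let $\mathcal E$ be the event that $|\xi(u')|\le\delta$ whenever $\|u-u'\|\le3$. There are $e^{O(H)}$ such states, so $\mathbb P(\mathcal E^c)\le R^{-4}$.

On $\mathcal E$, the Lipschitz property of $F_j$ gives $\operatorname{Env}\hat A_1(u)+2\delta\ge f_0+\delta$. Hence, on $\mathcal E$,
$$\Gamma_1\hat A_1(u)\ge f_0+\xi(u),\qquad\Gamma_2\hat A_1(u)\ge f_0.$$
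Off $\mathcal E$, both left-hand sides are nonnegative. Since $\mathbb E\xi(u)=0$ and $\mathbb E\xi(u)^2\le1$, the Cauchy–Schwarz inequality yields
$$\mathbb E\Gamma_o\hat A_1(u)\ge f_0-\mathbb E\big[(f_0+|\xi(u)|)\mathbf 1_{\mathcal E^c}\big]\ge f_0-4R^{-2}\ge F_j(u)+1/R.$$
On $\mathcal G$ this gives $V_{(o)}(u)\ge F_j(u)$, completing (a).

Finally, two choices for the $i$th piece of a straight chain are within distance $4\delta$. By (b), their surprises differ by at most $12\delta=\omega$. By (2), the surprises of the two options in Step 4 differ by at most $4\delta$. ∎

### A.5 Accuracy

Let $J$ be a multiple of $H$, and let $\gamma$ be a shortest path with exactly $\ell_J$ edges. Split it repeatedly into $k$ equal parts, so that a part of level $j$ has $\ell_j$ edges.

For a part $I$ of level $j$, round its endpoints down to $\Lambda_j$ to obtain a state $u_I$. Since $I$ is itself a shortest path, its endpoints are between $\beta\ell_j$ and $\ell_j$ apart. So $u_I$ is regular. For $j\ge1$, the states of its children form a chain for $u_I$. Call $I$ *bent* if this chain is not straight.

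Let $I_J\supset\dots\supset I_0$ be a uniformly random descent through the parts.

**Lemma A.4 (few bends).** *The expected number of bent parts in the descent is at most $4dk^2/\delta^2$.*

*Proof.* Let $v_I$ be the displacement of $I$ divided by its number of edges. Along the descent, $v_I$ is a martingale of Euclidean norm at most 1. Let $s_I^2$ be the average of $\|v_{I'}-v_I\|_2^2$ over the children $I'$ of $I$. Orthogonality of martingale increments gives $\sum_j\mathbb Es_{I_j}^2\le1$.

Each division point of a level-$j$ part lies within $\ell_{j-1}\sqrt d\,k\,s_I$ of the corresponding point of its chord. Rounding adds at most $2dh_j\le\delta\ell_{j-1}/2$. So a bent part has $s_I^2\ge\delta^2/(4dk^2)$. ∎

**Lemma A.5 (accuracy).** *On $\mathcal G$, every such $\gamma$ satisfies*
$$U_J^T(u_\gamma)\le c(\gamma)/\ell_J+O(H^{-2}).$$

*Proof.* Within a stage, let $\mathcal S_j(u)$ be the $\theta_j$-score of the stream $(M_j^r(u),V_j^r(u))$. Put
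$$\kappa=\eta^{-1}\big((b+2)d\ln R+\ln2\big)+T/R.$$
Lemma A.3(c) and Lemma A.1, with option 2 as comparator, give
$$\mathcal S_j(u)\le\sum_rB_j^r(u)+\kappa.\tag{3}$$
Taking option 1 as comparator and then applying Lemma A.2 gives, for every straight chain $z$,
$$\mathcal S_j(u)\le\frac1k\sum_i\mathcal S_{j-1}(z_{i-1},z_i)+T\tau+\kappa.\tag{4}$$

For $j$ divisible by $H$, let $\Sigma_j$ be the expectation, over the descent, of $\sum_{r=1}^TU_j^r(u_{I_j})$. At the top of a stage $\theta_j=1$, so $\sum_rU_j^r\le\mathcal S_j$.

Starting there, apply (4) along the descent until the first bent part, if there is one. At that part apply (3), and continue to the bottom of the stage using $B_j^r(u)\le B_{j-1}^r[z]$. Each level adds at most $T\tau+\kappa=O(H^{-4})$.

If no part was bent, the term reached at the bottom is
$$\sum_r\big((1-\theta_{j_0})U_{j_0}^{r-1}+\theta_{j_0}U_{j_0}^r\big)\le\sum_rU_{j_0}^r+3(1-\theta_{j_0}).$$
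Otherwise it is $\sum_rU_{j_0}^{r-1}\le\sum_rU_{j_0}^r+3$. Also $1-\theta_{j_0}\le H(b+2)\eta\omega=O(H^{-3})$. Therefore
$$\Sigma_{j_0+H}\le\Sigma_{j_0}+O(H^{-3})+3\,\mathbb P(I_j\text{ is bent for some }j_0<j\le j_0+H).$$

There are $O(\log n/H^2)$ stages, and $\Sigma_0=Tc(\gamma)/\ell_J$. Summing and using Lemma A.4,
$$\Sigma_J\le\frac{Tc(\gamma)}{\ell_J}+O\Big(\frac{\log n}{H^5}+\frac{k^2}{\delta^2}\Big).$$
Here $k^2/\delta^2=O((\log n)^{1/5}H^{22})$. The tables decrease with $r$, so $U_J^T(u_\gamma)\le\Sigma_J/T$, and the claim follows. ∎

### A.6 A cross-section suffices (S1)

Let $\Xi$ denote a factor of the form $n^{O(\log H/H)}$. *Work* counts observations and arithmetic operations, with exponentials at unit cost.

**Lemma A.6 (lazy evaluation).** *The table $U_J^T$ can be evaluated on one box with expected work $\ell_J^{d-1}\Xi$.*

*Proof.* Marks and indices are generated on first use and then stored. Let $K=k^H=e^{O(H^2)}$. Let $w(i,r)$ be the largest expected work needed to evaluate $U^1,\dots,U^r$ on a box of level $iH$.

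An entry of level $j$ involves only states of level $j-1$ within distance $6\ell_j$. So a box at the top of a stage involves $O(K^d)$ boxes at its bottom. Evaluate passes $1,\dots,r-1$ on all of them.

With $w_0=K^dR^{O(1)}$ further operations, these values determine everything we need from the earlier passes of the stage. By causality, they also determine the pass-$r$ fallbacks, forecasts and weights $\mu,q$.

Only the pass-$r$ draws remain. One draw on one box requests one draw on each nearby marked box of the level below, which makes $O(pk^d)$ requests in expectation. Marks at different levels are independent. So the expected number of bottom boxes on which $U^r$ is needed is at most
$$a_1=N(Cpk^d)^H=N(CH^{24})^HK^{d-1},$$
for a constant $C\ge1$. These requests are independent of the randomness of lower stages. Combining the answers takes another $K^dR^{O(1)}$ operations, which we absorb into $w_0$.

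With $a_0=CK^d$, we obtain
$$w(i,r)\le a_0\,w(i-1,r-1)+a_1\,w(i-1,r)+w_0,$$
where $w(i,0)=0$ and $w(0,r)\le w_0$. A branch of this recursion uses the first term at most $T$ times. For $i=J/H$, it follows that
$$w(i,T)\le(i+1)\,2^i\,a_0^T\,a_1^i\,w_0.$$
Each of $i+1$, $2^i$, $a_0^T$, $N^i$ and $w_0$ is $n^{O(1/H)}$. Also $(CH^{24})^J\le\Xi$ and $K^i\le\ell_J$. ∎

**Corollary A.1 (distance estimates).** *For any $x\ne y$, expected work $|x-y|^{d-1}\Xi$ estimates $\operatorname{dist}(x,y)$ within a factor $1+O(H^{-2})$, with failure probability $e^{-\Omega(\log^2n)}$.*

*Proof.* Let $L=|x-y|$. If $L<RH^2$, read every edge within distance $L/\beta$ of $x$.

Otherwise take the largest multiple $J$ of $H$ with $\ell_J\le L/H^2$. Evaluate $U_J^T$ on the $O((KH^2)^d)$ boxes within distance $2L/\beta$ of $x$. Form a graph on $x$, $y$ and the points of $\Lambda_J$ in these boxes. Give each state $u$ an arc of weight $\ell_JU_J^T(u)$, and each pair $z,z'$ an arc of weight $|z-z'|$. Return the distance from $x$ to $y$ in this graph, which has $e^{O(H^2)}$ nodes.

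On $\mathcal G$, no arc underestimates the true distance. Conversely, cut a shortest path into pieces of $\ell_J$ edges and one shorter remainder. By Lemma A.5, rounding the cut points gives a path of weight at most $\operatorname{dist}(x,y)+O(L/H^2)+O(\ell_J)$. ∎

**Theorem A.1 (S1).** *Assume B1–B3.*

*(a) For static costs and any $s,g$, expected work $n^{d-1}\Xi$ produces a route $P$ and a certificate such that, with probability at least $1-1/n$,*
$$\mathrm{LB}\le\mathrm{OPT}\le c(P)\le\mathrm{UB}\le(1+O(1/H))\,\mathrm{LB}.$$

*(b) For $\rho>0$, expected average work $\rho\,n^{d-1}\Xi$ per unit time gives the same guarantee at each time $t\ge1/\rho$.*

*Proof.* **Finding the route.** Put $W=\lceil n^{1/H}\rceil$. Start from the single hop $(s,g)$. Refine each hop $(x,y)$, of length $L=|x-y|$, as follows.

If $L\le W^2$, read all edges within distance $L/\beta$ of $x$ and return a shortest path.

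Otherwise let $\ell=\lfloor L/W\rfloor$. Take $x$, $y$, and the vertices of $\lceil\ell/H^2\rceil\mathbb Z^d$ within distance $2L/\beta$ of $x$. Apply Corollary A.1 to all pairs of these points at most $2\ell$ apart. Find a shortest $x$–$y$ path under the estimates, and recurse on its hops.

Cut a true shortest path every $\ell$ edges and round the cut points. This gives a candidate whose hops have total true distance $(1+O(H^{-2}))\operatorname{dist}(x,y)$. If all estimates lie within factors $1\pm O(H^{-2})$ of the truth, the chosen hops obey the same bound.

Hop lengths shrink by a factor of at least $W/2$, so the recursion has depth $O(H)$. The final route therefore costs $(1+O(1/H))\mathrm{OPT}$. Only $n^{O(1)}$ estimates are made, so all are correct with probability $1-e^{-\Omega(\log^2n)}$.

Abort if the hops at some depth have total length above $2dn/\beta$. This cannot happen when the estimates are correct. A hop of length $L$ takes expected work $(WH^2)^{O(1)}L^{d-1}\Xi$, and $\sum L^{d-1}\le(\sum L)^{d-1}$. The total is $n^{d-1}\Xi$.

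**Noise and drift.** If $\rho>0$, perform one run in each time window of length $H^{-2}/\rho$. Let $c$ be the cost vector at the start of the window. Divide the window into $O(H)$ slots, one for each depth and one for a final reading of $P$.

In each slot, assign every edge an instant in advance. Define $\tilde c_e$ as the mean of $\lceil1+\sigma^2H^4\log^2n\rceil$ observations at that instant, clipped to $[\beta,1]$. These observations are actually made only if the edge is requested. The requests of one depth are known when its slot begins, since they depend only on the current hops, marks and indices.

The vector $\tilde c$ is independent of that slot's marks and indices, so Corollary A.1 applies to it. With probability $1-e^{-\Omega(\log^2n)}$, every $\tilde c_e$ is within $2H^{-2}$ of $c_e$. By B1, all estimates are then within factors $1\pm O(H^{-2})$ of the distances under $c$, as required above. For $\rho=0$ the same averaging applies without windows.

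**The certificate.** Set
$$\mathrm{UB}=(1+C_1H^{-2})\,\tilde c(P),\qquad\mathrm{LB}=\frac{\mathrm{UB}}{1+C_2/H},$$
for large enough constants $C_1$ and $C_2$. Report them throughout the next window, during which every cost stays within $2H^{-2}$ of $c$. ∎

### A.7 A cross-section is necessary (S2)

Call LB *edgewise* if it is the shortest-path cost under lower bounds $\underline c_e\le c_e(t)$, where $\underline c_e\le\beta$ for every edge unobserved during $[t-1/\rho,t]$. With exact observations, CERT's lower bound has this form.

**Theorem A.2 (S2).** *Let $s=0$, $g=(n,0,\dots,0)$, $t\ge1/\rho$ and $\varepsilon<(1-\beta)n/4$. Count the observations made during $[t-1/\rho,t]$ on the flat terrain $c\equiv1$.*

*(a) Suppose that on every admissible trajectory, with probability at least $0.9$, the certificate at time $t$ is valid and has gap at most $\varepsilon$. Then the expected count is $\Omega(n^{d-1})$.*

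*(b) A valid certificate with edgewise LB and gap at most $\varepsilon$ requires a count of $\Omega(n^d)$.*

*For static costs, the same bounds hold for the total number of observations.*

*Proof.* A *lane* consists of the $n$ forward edges of a line parallel to the first axis whose other coordinates are at most $(1-\beta)n/(8d)$. There are $\Omega(n^{d-1})$ disjoint lanes. Entering and leaving one costs at most $(1-\beta)n/4$. So if half of a lane's edges are priced at $\beta$ or less, some route is priced below $n-\varepsilon$.

For (b), $\mathrm{UB}\ge n$ forces $\mathrm{LB}\ge n-\varepsilon$. So more than half of every lane must have been observed.

For (a), suppose the expected count is below one tenth of the number of lanes. Then some lane goes unobserved with probability at least $0.9$. Let its costs fall linearly from 1 to $\beta$ during the window, or equal $\beta$ throughout in the static case. With probability at least $0.8$, the planner behaves as on flat terrain and reports $\mathrm{LB}\ge n-\varepsilon>\mathrm{OPT}$. This contradicts validity. ∎

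### A.8 A sweep fails (S3)

**Theorem A.3 (S3).** *Let costs be static, the noise $\mathcal N(0,\sigma^2)$ with $\sigma>0$, $s=0$ and $g=(n,n,0,\dots,0)$. Suppose a planner observes each edge at most $m$ times and satisfies $\mathbb P(\mathrm{LB}\le\mathrm{OPT}\le\mathrm{UB})\ge0.9$ on every terrain. Then on some terrain, with probability at least $0.7$,*
$$\mathrm{UB}-\mathrm{LB}\ge\frac n2\min\Big\{1-\beta,\ \frac{c_0\sigma}{\sqrt m}\Big\},$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Let $\zeta$ be the minimum in the display. Some edges will be *cheap*, with cost $1-\zeta$, and all others cost 1. Use coordinates $u=x_1+x_2$ and $v=x_1-x_2$ in the plane of the first two axes. Any step changes each of them by at most 1. We may give the planner all $m$ observations of every edge.

**Gadgets.** A gadget of level $j$ has length $L_j$ and lies in the triangle $0\le v\le\min\{u,L_j-u\}$. It is either *open* or *closed*. At level 0, $L_0=2$, and the two edges $(0,0)\to(1,1)\to(2,0)$ are cheap exactly when the gadget is open.

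For $j\ge1$, let $r=r_j=20\cdot2^j$. Arrange gadgets of level $j-1$ in $r$ rows and $r^2$ adjacent columns. Place the rows at heights $0,2L_{j-1},\dots,2(r-1)L_{j-1}$, and leave a margin of length $2rL_{j-1}$ at each end. Thus $L_j=(r^2+4r)L_{j-1}$.

- In an open gadget, the sub-gadgets of one uniformly random row are open.
- In a closed gadget, the columns are split into $r$ groups of $r$, and the sub-gadgets of one uniformly random group are open.

All other sub-gadgets are closed. Sub-gadgets are generated independently given their types. In both cases, each sub-gadget is open with probability $1/r$.

**The two types have different costs.** Following open rows crosses an open gadget from $(0,0)$ to $(L_j,0)$ in $L_j$ steps. The fraction of cheap steps is at least $\prod_i r_i/(r_i+4)\ge3/4$.

We claim that every crossing of a closed gadget's slab $0\le u\le L_j$ uses at least
$$w_j=L_j\prod_{i=1}^j\frac{r_i-1}{r_i+4}\ge\frac34L_j$$
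edges that are not cheap edges of that gadget. This is clear for $j=0$.

For $j\ge1$, the crossing contains disjoint crossings of the $r^2-r$ columns whose sub-gadgets are all closed. If one of these uses cheap edges from at most one sub-gadget, induction gives $w_{j-1}$ other edges. If it uses cheap edges from two, moving between their rows takes at least $L_{j-1}\ge w_{j-1}$ other edges. The total is at least $(r^2-r)w_{j-1}=w_j$, proving the claim.

Choose $j$ with $L_j\le2n<L_{j+1}$. Place $a=\lfloor2n/L_j\rfloor\le r_{j+1}^3$ independent gadgets in series along the diagonal, either all open or all closed. Then $aL_j\ge n$, and
$$\mathrm{OPT}_{\rm open}\le2n-\tfrac34\zeta aL_j,\qquad\mathrm{OPT}_{\rm closed}\ge2n-\tfrac14\zeta aL_j.\tag{5}$$

**The two types look alike.** Let $\epsilon_j$ be the total variation distance between the observation laws of an open and a closed gadget of level $j$. Pinsker's inequality gives $\epsilon_0\le\zeta\sqrt m/\sigma\le c_0$.

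Write each of the two laws at level $j-1$ as a mixture, with weight $1-\epsilon_{j-1}$ on a common law. Call a sub-gadget *revealed* if its observations come from the other component. Sub-gadgets are revealed independently of each other and of their types.

Given a revealed set of size at most one, the two laws at level $j$ coincide, because their one-gadget marginals agree. Hence
$$\epsilon_j\le\binom{r_j^3}{2}\epsilon_{j-1}^2\le r_j^6\,\epsilon_{j-1}^2.$$
Put $y_j=64\,r_{j+1}^6\epsilon_j$. Then $y_j\le y_{j-1}^2$. With $c_0=1/(640\cdot40^6)$, every $y_j$ is at most $1/10$. So the observation laws of the two random terrains are within $a\epsilon_j\le1/10$ in total variation.

On the closed terrain, UB is at least the second bound in (5) with probability at least $0.9$. By comparison with the open terrain, LB is at most the first bound with probability at least $0.8$. Both hold with probability at least $0.7$, and then the gap is at least $\zeta n/2$. Averaging gives a fixed terrain with this property. ∎

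**Remark A.1.** The order in S3 is sharp. Average $m$ looks at every edge, and take a union bound over the at most $(2d)^L$ simple paths from $s$ of each length $L\le2n/\beta$. With probability at least $0.9$, all their costs are then known within $O(n\sigma/\sqrt m)$.
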